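# The Price of Weak Exogeneity in Panels with Nonlinear Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chesher, Rosen and Zhang (2026) remove fixed effects by projection and apply the method to a CES production function with a firm-specific substitution parameter. This paper determines how far their bounds can be tightened under weak exogeneity in conditional mean, using every instrument that this restriction provides. Suppose that log inputs are bounded and that, given the past, their density is bounded above, and is bounded below near a point where the inputs are equal. Suppose also that the true substitution parameter is bounded and that, given the instruments, its density is bounded below on an interval. If these conditions hold uniformly in the number of periods $T$, the sharp identified set contains a ball of radius $e^{-A\sqrt T}$ and lies in a ball of radius $Ae^{-c\sqrt T}$. Under strict exogeneity in conditional mean, two periods give point identification. For bounded models with additive errors that are analytic in $q$ bounded fixed effects, and whose covariates retain variation given the past, an outer bound on the average structural function holds with $T^{1/(q+1)}$ in place of $\sqrt T$. An example shows that this exponent is optimal for every $q$.

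## 1 Introduction

In a *linear* panel model with a unit-specific intercept, feedback from past shocks to current covariates need not prevent point identification. Lagged covariates serve as instruments for the differenced equation, as in Arellano and Bond (1991).

With a second fixed effect this argument breaks down, and point identification can fail (Chamberlain, 2022). Chesher, Rosen and Zhang (2026), henceforth CRZ, show that informative bounds are nonetheless available. Their numerical example is a CES production function in which each firm has its own intercept and its own substitution parameter. Using input levels as instruments, they compute outer regions for three periods and remark that longer panels would tighten them.

This raises two questions. How much can be gained from more instruments and more periods? How much is lost by allowing feedback? Under the conditions summarized in the abstract, and stated in Section 3.1, the answers are as follows.

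1. **There is a limit to improvement.** Under weak exogeneity in conditional mean, every parameter value within $e^{-A\sqrt T}$ of the truth is observationally equivalent to it. No choice of instruments gives point identification at any $T$.

2. **The limit is attained, up to the constant in the exponent.** Every value further than $Ae^{-c\sqrt T}$ from the truth is excluded. This holds for both common parameters, even though the model admits substitution parameters all the way to the Leontief limit.

3. **Neighboring restrictions behave quite differently.** Strict exogeneity in conditional mean gives point identification with two periods. With input levels as the only instruments, there is an example in which the identified set does not shrink to a point as $T$ grows.

The square root comes from a trade-off. Approximating the CES technologies to accuracy $\eta$, away from the Leontief kink, takes about $\log(1/\eta)$ basis functions. An instrument dated $t$ must be chosen before later inputs are seen, and as a result each basis function takes about $\log(1/\eta)$ periods to eliminate. Thus $T$ is of order $\log^2(1/\eta)$.

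Section 2 gives an outer bound and a construction of observationally equivalent structures for general models with additive errors. Section 3 treats the CES model and discusses related work. Section 4 concludes. Proofs are in the Appendix.

## 2 General Results

### 2.1 Model, Restrictions, and Notation

Consider the model

$$Y_t=m(X_t,\theta,S)+C+U_t,\qquad t=1,\dots,T, \tag{1}$$

with $Y_t$ integrable and $\theta\in\Theta$. The covariates $X_t$ and the fixed effect $S$ take values in compact metric spaces $\mathcal X$ and $\mathcal R_S$. The fixed effect $C$ is real. The known function $m$ is continuous and $|m|\le M$.

Let $\mathcal F_0$ be trivial. For $t\ge1$ the instruments generate $\mathcal F_t$, which is either $\sigma(X_1,\dots,X_t)$ for all $t$, or $\sigma(X_1,\dots,X_t,Y_1,\dots,Y_{t-1})$ for all $t$.

**Restriction CMW.** For all $t$, $U_t$ is integrable and $E[U_t\mid\mathcal F_t]=0$. $\square$

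This is the weakly exogenous counterpart of CRZ's Restriction CMS, which is $E[U_t\mid X_1,\dots,X_T]=0$. It makes every bounded function of current and past covariates a valid instrument. As in CRZ, the conditioning set excludes the fixed effects.

**Definition 1.** A *rationalization* of $\theta$ is a pair $(\tilde S,\tilde C)$, jointly distributed with $(Y,X)$, such that $\tilde U_t=Y_t-m(X_t,\theta,\tilde S)-\tilde C$ satisfies Restriction CMW. The sharp identified set $\Theta_T$ comprises the $\theta\in\Theta$ that have a rationalization.

Throughout, $(S,C)$ is a rationalization of the true value $\theta_0$. Outer bounds require some covariate variation in each period.

**Restriction V.** There are $\varepsilon>0$ and a probability measure $\mu$ on a compact set $\mathcal X_0\subseteq\mathcal X$ such that $\mathbb P[X_t\in\cdot\mid\mathcal F_{t-1}]\ge\varepsilon\mu(\cdot)$ for all $t$. $\square$

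The letters $A$ and $c$ denote positive constants that may change from line to line. They never depend on $T$, on $\theta\in\Theta$, or on the rationalization of $\theta$. The Euclidean norm is $|\cdot|$.

### 2.2 Identification Analysis

Let $(\tilde S,\tilde C)$ rationalize $\theta$. Place it on one probability space with $(S,C)$ by making the two pairs independent given the data. Define the random function

$$f(x)=m(x,\theta,\tilde S)-m(x,\theta_0,S)+\bar C,\qquad \bar C=E[\tilde C-C\mid\mathcal F_T].$$

Both pairs satisfy Restriction CMW, so

$$E[f(X_t)\mid\mathcal F_t]=0\quad\text{for all }t. \tag{2}$$

Taking $t=T$ gives $|\bar C|\le2M$, so $|f|\le4M$. The function $f_0(x)=E[f(x)]$ is the difference between the two average structural functions.

**Proposition 1.** *Let Restriction V hold and let $0<\eta\le M$. Let $\mathcal V$ be a $d$-dimensional space of continuous functions on $\mathcal X_0$ that contains the constants. Suppose that, for every $s$, both $m(\cdot,\theta,s)$ and $m(\cdot,\theta_0,s)$ are at uniform distance less than $\eta$ from $\mathcal V$ on $\mathcal X_0$. Then for every rationalization of $\theta$,*

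$$\mu\{x:|f_0(x)|\ge6\eta\}\le\frac{18\,d\log(2M/\eta)}{\varepsilon T}.$$

The next result works in the opposite direction. It applies when mixtures over $S$ can imitate a vector of functions whose direction is hard to predict from the past. Let $\Pi$ denote the conditional distribution of $S$ given $\mathcal F_T$.

**Proposition 2.** *Let $\phi:\mathcal X\to\mathbb R^d$ be continuous with $|\phi|\ge\sigma>0$, and let $P_t$ be the orthogonal projection onto $\phi(X_t)$. Suppose that $E[P_t\mid\mathcal F_{t-1}]$ has operator norm at most $\tau\le1/2$ for all $t$, and put $\Gamma=2T\sigma^{-1}e^{2\tau T}$.*

*Fix $\theta\in\Theta$. Suppose there are constants $\bar\nu,c_1,\dots,c_d$ and $\mathcal F_T$-measurable signed measures $\nu_i$ of total mass zero, with $|\nu_i|\le\bar\nu\,\Pi$, such that*

$$\sup_x\Big|\phi_i(x)-c_i-\int m(x,\theta,s)\,\nu_i(ds)\Big|\le\frac1{2d\Gamma},\qquad i=1,\dots,d. \tag{3}$$

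*If $\sup_{x,s}|m(x,\theta,s)-m(x,\theta_0,s)|\le1/(2d\Gamma\bar\nu)$, then $\theta\in\Theta_T$.*

Together the two propositions determine the worst-case exponent for analytic models.

**Corollary 1.** *Let $\mathcal R_S=[-1,1]^q$.*

*(a) Suppose Restriction V holds and $m(x,\theta,\cdot)$ extends holomorphically to a fixed complex neighborhood of $\mathcal R_S$, with a bound that is uniform in $(x,\theta)$. For each $p>0$ there are $A$ and $c$ such that every rationalization satisfies*

$$\mu\{|f_0|\ge A\exp(-cT^{1/(q+1)})\}\le p.$$

*(b) Let $x=(k,z_1,\dots,z_q)$, $\Theta=[-1,1]$, $\theta_0=0$ and*

$$m(x,\theta,s)=\theta k+\prod_{l=1}^q(1-z_ls_l/2)^{-1}.$$

*Let $S,X_1,\dots,X_T$ be independent, with $S$ uniform on $[-1,1]^q$ and each $X_t$ uniform on $[-1,1]^{q+1}$. Let $\mathcal F_t=\sigma(X_1,\dots,X_t)$. Then*

$$\{|\theta|\le e^{-AT^{1/(q+1)}}\}\subseteq\Theta_T\subseteq\{|\theta|\le Ae^{-cT^{1/(q+1)}}\}.$$

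## 3 CES Production Function Panels

### 3.1 Specification

With labor $L_t$ and capital $K_t$, write $k_t=\log K_t$, $Z_t=\log(L_t/K_t)$ and $X_t=(k_t,Z_t)$. The model of CRZ's Section 3.1 is (1) with $\theta=(\beta,\gamma)$, $\mathcal R_S=[-\infty,1]$ and

$$m(x,\theta,s)=\beta\{k+\psi(z,\gamma,s)\},\qquad \psi(z,\gamma,s)=\frac1s\log(\gamma e^{sz}+1-\gamma).$$

The limiting values of $\psi$ are $\gamma z$ at $s=0$ and $\min(z,0)$ at $s=-\infty$. Let $\Theta\subset(0,\infty)\times(0,1)$ be a compact rectangle with $\theta_0$ in its interior.

**Restriction D.** For all $t$:

(i) $X_t\in\mathcal X=[-B,B]^2$, where $B\ge1$.

(ii) Restriction V holds with $\mu$ uniform on $\mathcal K\times[-b,b]$, where $\mathcal K$ is a nondegenerate interval and $b>0$.

(iii) Given $\mathcal F_{t-1}$, $Z_t$ has a density bounded by $\bar p$. $\square$

**Restriction H.** For some $\bar s\ge1$ and $\rho\in(0,1]$, some rationalization $(S,C)$ of $\theta_0$ satisfies:

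(i) $S\ge-\bar s$.

(ii) There is an $\mathcal F_T$-measurable interval of length $\rho$ in $[-\bar s,1]$ on which $\Pi$ dominates $\rho$ times Lebesgue measure. $\square$

Restriction H describes the process generating the data. It is not imposed on competing structures, whose $\tilde S$ may take any value in $[-\infty,1]$. Part (ii) holds with $\rho$ independent of $T$ if, for instance, the instruments are input histories and $S$ is independent of the inputs and has a continuous density. Inputs may then respond to $C$ and to past shocks.

### 3.2 Identified Sets

The following is the main result. Its constants depend only on $\Theta,B,\mathcal K,b,\varepsilon,\bar p$ and $\bar s$.

**Proposition 3.** *In the CES model the following hold for every $T\ge1$.*

*(a) Under Restrictions D(i), D(iii) and H(ii),*

$$\Theta_T\supseteq\{\theta\in\Theta:|\theta-\theta_0|\le(\rho/2)^{A\sqrt T}\}.$$

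*(b) Under Restrictions D(i), D(ii) and H(i),*

$$\Theta_T\subseteq\{\theta:|\theta-\theta_0|\le Ae^{-c\sqrt T}\}.$$

Suppose Restrictions D and H hold uniformly in $T$. Then the identified ranges of both $\beta$ and $\gamma$ have log width of exact order $-\sqrt T$. With $N$ firms, order $\log^2N$ periods are necessary and sufficient for those widths to fall below $N^{-1/2}$. Part (a) also constrains inference. A confidence set with coverage $1-\alpha$ under Restriction CMW contains each point of the inner ball with probability at least $1-\alpha$, however many firms are observed.

Part (b) does not follow from Corollary 1. The parameter $\gamma$ is the slope of $\psi$ at $z=0$, which is exactly where $\psi$ develops a kink as $s\to-\infty$. The proof must show that no rationalization puts more than exponentially small mass near the Leontief limit.

**Example 1.** Let $S=C=0$ and $\theta_0=(1,1/2)$, as in CRZ's numerical illustration. In place of their 50-point input distribution, let all $\log L_t$ and $\log K_t$ be independent and uniform on $[-1,1]$. Let the $U_t$ be i.i.d. with mean zero and independent of the inputs. Restriction D holds. Moreover,

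$$\psi(z,\tfrac12,s)-z/2=s^{-1}\log\cosh(sz/2)$$

is odd in $s$. So $\theta_0$ is also rationalized by an $S$ that is uniform on $[-1,1]$ and independent of the data. Restriction H therefore holds with $\rho=1/2$ for either choice of $\mathcal F_t$, although the firms are in fact identical. $\square$

### 3.3 Strict Exogeneity and Linear Instruments

CRZ's Restriction MS requires $U_t$ to have mean zero and to be uncorrelated with input levels at all dates. Their Restriction MW uses only dates up to $t$. Identified sets under CMS, MS and MW are defined as in Definition 1.

**Proposition 4.** *(a) Let $T\ge2$ and let D(i) and D(ii) hold. If the true structure satisfies Restriction CMS and has $S\ge-\bar s$, the identified set under CMS is $\{\theta_0\}$.*

*(b) In Example 1, the identified sets under MS and MW contain a nondegenerate segment that does not depend on $T$.*

Thus the single process in Example 1 displays three behaviors. With linear instruments the identified set does not shrink to a point. Under CMW its log width is of order $-\sqrt T$. Under CMS it is a point.

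### 3.4 Related Literature on Feedback and Heterogeneity

Chamberlain (2022) gives the basic example of identification failure with two fixed effects and a predetermined binary covariate. Lee (2026) proves nonidentification with a continuous regressor by perturbing the random coefficients, and derives bounds under exogeneity conditional on those coefficients. Proposition 2 is also a perturbation argument. Its new feature is control of the size of the perturbation over $T$ periods, which allows it to be carried by a probability distribution for $S$.

Bonhomme (2025) shows that, when exogeneity is not conditional on the effects, the identified set for an average of unrestricted random coefficients is a point or the whole line. The CES model falls between these cases because $S$ has a bounded influence on output. Bonhomme, Dano and Graham (2023, 2025) study feedback with a parametric outcome distribution. The later paper considers approximately valid moments for a nonlinear regression. Rates of shrinkage of identified sets in $T$ were studied by Chernozhukov, Fernández-Val, Hahn and Newey (2013) under time homogeneity. I know of no earlier matching bounds for nonlinear fixed effects under Restriction CMW.

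Several devices in the proofs are borrowed:

- The use of a determinant as a potential is familiar from adaptive regression (Lai and Wei, 1982). Here it is applied to a martingale of latent coefficients rather than to the design matrix.
- The instruments in Lemma 2 come from a block version of the randomized Kaczmarz iteration (Strohmer and Vershynin, 2009), combined with a standard oscillation estimate from irregular sampling theory. They are close in spirit to the decorrelating weights of Deshpande, Mackey, Syrgkanis and Taddy (2018).
- Proposition 4(a) matches periods with nearly equal covariates, as in Honoré and Kyriazidou (2000).

## 4 Discussion and Concluding Remarks

Under Restrictions D and H, holding uniformly in $T$, weak exogeneity in conditional mean rules out point identification of the CES parameters. The remaining ambiguity nevertheless vanishes faster than any power of $T$. In Example 1, reaching this rate requires instruments beyond input levels.

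The constants multiplying $\sqrt T$ are not matched, so the bounds are not a numerical guide to very short panels. If the instruments progressively reveal $S$, then $\rho$ may fall with $T$. When $\rho\ge T^{-A}$ the inner radius is at least $e^{-A\sqrt T\log T}$, which leaves a logarithmic gap in the exponent. The inner bound does not cover restrictions that condition on the fixed effects or impose full independence. Rates of estimation are not studied here.

## References

Arellano, M. and S. Bond (1991). Some tests of specification for panel data. *Review of Economic Studies* 58.

Bonhomme, S. (2025). Back to feedback: Dynamics and heterogeneity in panel data. arXiv:2512.17576.

Bonhomme, S., K. Dano and B. Graham (2023). Identification in a binary choice panel data model with a predetermined covariate. arXiv:2301.05733.

Bonhomme, S., K. Dano and B. Graham (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.

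Chamberlain, G. (2022). Feedback in panel data models. *Journal of Econometrics* 226.

Chernozhukov, V., I. Fernández-Val, J. Hahn and W. Newey (2013). Average and quantile effects in nonseparable panel models. *Econometrica* 81.

Chesher, A., A. Rosen and Y. Zhang (2026). The projection solution to the incidental parameter problem. arXiv:2607.10043.

Deshpande, Y., L. Mackey, V. Syrgkanis and M. Taddy (2018). Accurate inference for adaptive linear models. arXiv:1712.06695.

Honoré, B. and E. Kyriazidou (2000). Panel data discrete choice models with lagged dependent variables. *Econometrica* 68.

Lai, T. L. and C. Z. Wei (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* 10.

Lee, W. (2026). Identification and estimation of dynamic random coefficient models. arXiv:2505.01600.

Strohmer, T. and R. Vershynin (2009). A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications* 15.

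## Appendix: Proofs

### Proof of Proposition 1

By John's ellipsoid theorem, $\mathcal V$ has a basis $\phi=(\phi_1,\dots,\phi_d)$ such that

$$\|\alpha\cdot\phi\|_\infty\le|\alpha|\le\sqrt d\,\|\alpha\cdot\phi\|_\infty\qquad\text{for all }\alpha\in\mathbb R^d.$$

In particular $|\phi(x)|\le1$. Choose a random $\alpha$, from a countable dense set, with $|f-\alpha\cdot\phi|\le2\eta$ on $\mathcal X_0$. Then $|\alpha|^2\le d(4M+2\eta)^2$. Put

$$\alpha_t=E[\alpha\mid\mathcal F_t],\qquad\Delta_t=\alpha_t-\alpha_{t-1},\qquad\Sigma_t=E[\alpha_t\alpha_t']+16\eta^2\,\mathrm{Id}.$$

The martingale property gives $\Sigma_t=\Sigma_{t-1}+E[\Delta_t\Delta_t']$. By (2), $|\alpha_t\cdot\phi(X_t)|\le2\eta$ whenever $X_t\in\mathcal X_0$.

Let $\mathcal B=\{x\in\mathcal X_0:|f_0(x)|\ge6\eta\}$. Fix $t$ and put $v(x)=E[(\alpha_{t-1}\cdot\phi(x))^2]$. On $\mathcal B$, Jensen's inequality gives $v\ge(\alpha_0\cdot\phi)^2\ge16\eta^2$, and hence $\phi'\Sigma_{t-1}\phi\le2v$. By Cauchy–Schwarz and the inequality $(x-y)^2\ge x^2/2-y^2$,

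$$\Delta_t'\Sigma_{t-1}^{-1}\Delta_t\ge1[X_t\in\mathcal B]\,\frac{\{\frac12(\alpha_{t-1}\cdot\phi(X_t))^2-4\eta^2\}^+}{2v(X_t)}.$$

Taking expectations and using Restriction V,

$$\operatorname{tr}\big(\Sigma_{t-1}^{-1}E[\Delta_t\Delta_t']\big)\ge\varepsilon\int_{\mathcal B}\frac{v/2-4\eta^2}{2v}\,d\mu\ge\frac{\varepsilon\mu(\mathcal B)}8.$$

For positive semidefinite $Q$, $\det(\mathrm{Id}+Q)\ge1+\operatorname{tr}Q$. Multiplying over $t$, and bounding $\det\Sigma_T$ by $(\operatorname{tr}\Sigma_T/d)^d$, gives

$$\Big(1+\frac{\varepsilon\mu(\mathcal B)}8\Big)^T\le\frac{\det\Sigma_T}{\det\Sigma_0}\le\Big(1+\frac{(4M+2\eta)^2}{16\eta^2}\Big)^d\le\Big(\frac{2M}\eta\Big)^{2d}.$$

The result follows because $\log(1+x)\ge8x/9$ on $[0,1/8]$. $\square$

### Proof of Proposition 2

Consider the Banach space of bounded adapted sequences $r=(r_1,\dots,r_T)$, with norm $\|r\|=\max_t\operatorname{ess\,sup}|r_t|$. Given $r$, put

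$$h_t=r_t\phi(X_t)/|\phi(X_t)|^2,\qquad Q_t=E[P_t\mid\mathcal F_{t-1}].$$

Set $\alpha_0=0$ and

$$\alpha_t=(\mathrm{Id}-P_t)(\mathrm{Id}-Q_t)^{-1}\big(\alpha_{t-1}-E[h_t\mid\mathcal F_{t-1}]\big)+h_t.$$

Then $E[\alpha_t\mid\mathcal F_{t-1}]=\alpha_{t-1}$ and $\alpha_t\cdot\phi(X_t)=r_t$. Consequently

$$E[\alpha_T\cdot\phi(X_t)\mid\mathcal F_t]=r_t.$$

Also $|\alpha_t|\le(1-\tau)^{-1}(|\alpha_{t-1}|+2\|r\|/\sigma)$, so $|\alpha_T|\le\Gamma\|r\|$.

The vector $\alpha_T$ is linear in $r$. Define the linear operator

$$(\mathcal Ar)_t=E\Big[\sum_i\alpha_{T,i}\Big(c_i+\int m(X_t,\theta,s)\,\nu_i(ds)\Big)\,\Big|\,\mathcal F_t\Big].$$

By (3), $\|\mathcal Ar-r\|\le\|r\|/2$. So $\mathcal A$ has an inverse of norm at most 2. Solve $\mathcal Ar=e$, where

$$e_t=E[m(X_t,\theta_0,S)-m(X_t,\theta,S)\mid\mathcal F_t].$$

The resulting $\alpha_T$ satisfies $\sum_i|\alpha_{T,i}|\le2d\Gamma\|e\|\le1/\bar\nu$. Hence $\Pi+\sum_i\alpha_{T,i}\nu_i$ is a probability measure. Given the data, draw $\tilde S$ from it, and set $\tilde C=C+\sum_i\alpha_{T,i}c_i$. Then $E[\tilde U_t\mid\mathcal F_t]=e_t-(\mathcal Ar)_t=0$. $\square$

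### Preliminaries for the Inner Bounds

The following lemma supplies the measures $\nu_i$.

**Lemma 1.** *Let $\mathcal J\ni0$ be a compact interval and let $\Omega\supset\mathcal J$ be a connected open subset of $\mathbb C$. There is a constant $A$ with the following property. For every interval $J\subseteq\mathcal J$ of length $\ell\in(0,1/2]$, and all integers $N\ge1$ and $0\le n\le N$, there is a real function $g$ on $J$ with $|g|\le\ell^{-AN}$ such that*

$$\Big|\frac{F^{(n)}(0)}{n!}-\int_JFg\Big|\le e^{-N}\sup_\Omega|F|$$

*for all bounded holomorphic $F$ on $\Omega$ that are real on $\mathcal J$. If $n\ge1$, one can take $\int_Jg=0$.*

**Proof.** Fix $r\in(0,1)$ so that all closed discs of radius $6r$ centered on $\mathcal J$ lie in $\Omega$. Shrinking $J$ to length $r$ if necessary changes only $A$, so assume $\ell\le r$. Let $\Delta$ be the disc of radius $r$ about the midpoint of $J$.

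Split $J$ into $2j$ equal pieces. In piece number $2i$ choose $s_i$ with $|F(s_i)|\le(2j/\ell)\int_J|F|$. Then $|s_i-s_{i'}|\ge|i-i'|\ell/(2j)$. On $\Delta$ the moduli of the Lagrange basis polynomials for these $j$ nodes sum to at most $(8rj/\ell)^{j-1}/(j-1)!$. Hermite's remainder formula on the circle of radius $6r$ bounds the interpolation error by $\frac65(\frac25)^j\sup_\Omega|F|$. Therefore

$$\sup_\Delta|F|\le(A/\ell)^j\int_J|F|+2^{-j}\sup_\Omega|F|.$$

Apply the three circles theorem along a chain of discs centered on $\mathcal J$. This gives $\lambda\in(0,1)$, independent of $J$, such that for every $N'>0$,

$$\sup_{|s|\le r}|F|\le(\sup_\Delta|F|)^\lambda(\sup_\Omega|F|)^{1-\lambda}\le e^{N'/\lambda}\sup_\Delta|F|+e^{-N'}\sup_\Omega|F|.$$

Take $N'$, and then $j$, to be sufficiently large multiples of $N$. Cauchy's estimate yields

$$|F^{(n)}(0)|/n!\le\ell^{-AN}\int_J|F|+\tfrac12e^{-N}\sup_\Omega|F|.$$

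By the Hahn–Banach theorem, a linear functional dominated by a sum of two seminorms is a sum of two functionals, one dominated by each. The first is integration against some $g$ with $|g|\le\ell^{-AN}$. If $n\ge1$, taking $F=1$ shows that $|\int_Jg|\le\frac12e^{-N}$. Subtracting from $g$ its mean then gives the last claim. $\square$

The functions $\phi$ will be built from the even Chebyshev polynomials $p_i(y)=\cos(2i\arccos y)$. The absolute coefficients of $p_i$ sum to at most $9^i$. For $|y|\le1$ and $v\in\mathbb R^d$,

$$\sum_{i=0}^{d-1}p_i(y)^2\ge\frac d{16},\qquad\int_{-1}^1\Big(\sum_{i=0}^{d-1}v_ip_i\Big)^2dy\le\pi|v|^2. \tag{4}$$

For the first inequality, note that $\cos^2x+\cos^22x\ge1/4$, so $p_i^2+p_{2i}^2\ge1/4$, and sum over $0\le i<d/2$. The second follows from orthogonality under the weight $(1-y^2)^{-1/2}\ge1$.

### Proof of Corollary 1

(a) Truncate the Chebyshev expansion of $m$ in $s$ below degree $n$ in each coordinate. By holomorphy the error is less than $\eta=Ae^{-cn}$. The coefficient functions for $\theta$ and $\theta_0$, together with the constants, span a space of dimension at most $2n^q+1$. The bound in Proposition 1 is then at most $An^{q+1}/T$. Take $n$ to be a small multiple of $T^{1/(q+1)}$. Small $T$ is covered by enlarging $A$, since $|f_0|\le4M$.

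(b) Here $f_0$ equals $\theta k$ plus a function of $z$. If $|f_0|<\delta$ on half of the cube, then for some $z$ this holds at two values of $k$ separated by at least a third of the range of $k$. Hence $|\theta|\le A\delta$, and the outer bound follows from (a).

For the inner bound let $n=\lceil T^{1/(q+1)}\rceil+n_0$, where $n_0$ is a large constant. Let $\phi$ list the $n^q$ products $\prod_lp_{i_l}(z_l)$ with $0\le i_l<n$. By (4), Proposition 2 applies with $\sigma=1$ and $\tau=(8\pi/n)^q$, so $\Gamma\le e^{An}$.

The Taylor coefficient of order $j$ of $s\mapsto(1-z_ls/2)^{-1}$ is $(z_l/2)^j$. Apply Lemma 1 to each factor with $\mathcal J=J=[0,1/2]$ and $\Omega=\{|s|<3/2\}$, and multiply the weights. For a nonconstant monomial in $z$ the product weight has mass zero, so it annihilates $\theta k$. Constant terms are absorbed by the $c_i$. Taking $N$ to be a large multiple of $n$ gives (3) with $\bar\nu\le e^{An}$, and the claim follows. $\square$

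### Proof of Proposition 3(a)

Let $\Lambda(x)=1/(1+e^{-x})$, $a=\Lambda^{-1}(\gamma)$ and $R=(a^2+\pi^2)^{1/2}$. For finite $s$,

$$\psi(z,\gamma,s)=\int_0^z\Lambda(a+sy)\,dy. \tag{5}$$

Thus $m$ is Lipschitz in $\theta$, uniformly in $(x,s)$. Since $|\Lambda(x)|\le1$ when $|\operatorname{Im}x|\le\pi/2$, $m$ is holomorphic in $s$ and uniformly bounded on $\Omega=\{|\operatorname{Im}s|<\pi/(2B)\}$. Let $d=\lceil\sqrt T\rceil+d_0$, where $d_0$ is a large constant.

*Step 1: many Taylor coefficients are not too small.* For $n\ge2$ the coefficient of $s^{n-1}$ in $m$ is $\beta\lambda_nz^n$, where $\lambda_n=\Lambda^{(n-1)}(a)/n!$. Write $a+\mathrm i\pi=Re^{\mathrm i\omega}$. The partial fraction expansion of $\Lambda$ gives, uniformly over $\Theta$,

$$n|\lambda_n|=\Big|\sum_{l\in\mathbb Z,\ l\text{ odd}}(a+\mathrm i\pi l)^{-n}\Big|=R^{-n}\,|2\cos n\omega+O(e^{-cn})|.$$

If $|\cos n\omega|<1/(6d)$, then $2n\omega/\pi$ is at distance less than $1/(6d)$ from an odd integer $o_n$. Suppose this occurs for an even $n\le3d$ and an odd $n'\le3d$. Then $|n'o_n-no_{n'}|<1$, which is impossible because $n'o_n-no_{n'}$ is odd.

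So there is a parity such that $|\cos n\omega|\ge1/(6d)$ for all $n\le3d$ of that parity. Choose $j\in\{\lceil\sqrt d\rceil,\lceil\sqrt d\rceil+1\}$ of that parity. For large $d_0$,

$$|\lambda_n|\ge e^{-Ad},\qquad n=j,j+2,\dots,j+2d-2. \tag{6}$$

*Step 2: the vector $\phi$.* With $y=z/B$, let

$$\phi=\big(e^{-d},\ y^jp_0(y),\dots,y^jp_{d-1}(y)\big).$$

By (4), $|\phi|^2\ge e^{-2d}+y^{2j}d/16$. For a unit vector $v=(v_*,v_0,\dots,v_{d-1})$,

$$\frac{(v\cdot\phi)^2}{|\phi|^2}\le\frac{2e^{-2d}}{|\phi|^2}+\frac{32}d\Big(\sum_iv_ip_i(y)\Big)^2.$$

The first term is at most 2 everywhere. It is at most $32/d$ when $|y|\ge1/d$, because $j\log d\le d$ for large $d_0$. By D(iii) and (4), Proposition 2 applies with $\tau=A/d\le1/2$ and $\sigma=e^{-d}$. Since $T\le d^2$, it follows that $\Gamma\le e^{Ad}$.

*Step 3: the measures $\nu_i$.* Let $J$ be the first interval of the form $[l\rho/2,(l+1)\rho/2]$, $l\in\mathbb Z$, inside the interval of H(ii). It is $\mathcal F_T$-measurable and takes finitely many values.

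The first coordinate of $\phi$ is constant and needs no measure. Each other coordinate is a combination of the monomials $z^n$ listed in (6), with absolute coefficients summing to at most $e^{Ad}$. Apply Lemma 1 with $\mathcal J=[-\bar s,1]$ and $F=m(x,\theta,\cdot)$, taking $N$ to be a large multiple of $d$. By (6), this gives weights $g_i$ on $J$ of mass zero, with $|g_i|\le(2/\rho)^{Ad}$, such that $\nu_i(ds)=g_i(s)\,ds$ satisfies (3).

By H(ii), $|\nu_i|\le\rho^{-1}(2/\rho)^{Ad}\,\Pi$. Proposition 2 and the Lipschitz bound in $\theta$ complete the proof. $\square$

### Preliminaries for the Outer Bound

Let $I=[-b,b]$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to complex $L^2$ under the uniform probability on $I$. Let $\mathcal T_D$ be the span of $e^{\mathrm i\pi lz/b}$, $|l|\le D$, where $D\ge1$ is an integer. The useful feature of the next bound is that it is linear in the expected approximation error, with a constant free of $T$ and $D$.

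**Lemma 2.** *Let D(ii) hold. Let $h$ be a random Lipschitz function on $I$ with $h(-b)=h(b)$ and $|h|\le\bar h$. Suppose $|E[h(Z_t)\mid\mathcal F_t]|\le\delta$ on $\{Z_t\in I\}$ for all $t$. Let $e$ be $h$ minus its orthogonal projection onto $\mathcal T_D$. Then*

$$\|Eh\|\le A\big\{E(\|e\|+\|e'\|/D)+\delta+\bar h\exp(-cT/D)\big\}.$$

**Proof.** Partition $I$ into $N=51D$ equal cells. Write $\|g\|_*^2$ for the average over cells of $\sup|g|^2$ on the cell. By Cauchy–Schwarz, the root mean square oscillation of $g$ over the cells is at most $(2b/N)\|g'\|$. Hence $\|e\|_*\le\|e\|+A\|e'\|/D$. For $g\in\mathcal T_D$, $\|g'\|\le(\pi D/b)\|g\|$. The root mean square oscillation is then at most $\|g\|/8$, and $\|g\|_*^2\le\frac32\|g\|^2$.

Let $\mathsf K_z\in\mathcal T_D$ satisfy $\langle g,\mathsf K_z\rangle=g(z)$ for all $g\in\mathcal T_D$. Fix $g_0\in\mathcal T_D$ with $\|g_0\|=1$. Weights $\omega_t$ are constructed in rounds, with round $r$ starting from $g_r$:

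- If $Z_t$ falls in a cell not yet visited in this round, set $\omega_t=g_r(Z_t)/N$. Otherwise set $\omega_t=0$.
- End the round after the first period at which the visited cells carry at least half of $\|g_r\|^2$.
- Set $g_{r+1}=g_r-\sum\omega_t\mathsf K_{Z_t}$, summing over the round.

Each $\omega_t$ is $\mathcal F_t$-measurable. The update is $g_{r+1}=(\mathrm{Id}-Q)g_r$, where $Q$ is self-adjoint on $\mathcal T_D$ and $\langle Qg,g\rangle=N^{-1}\sum|g(Z_t)|^2$, the sum being over first visits. The oscillation bound gives $0\preceq Q\preceq\frac32\mathrm{Id}$. So

$$\|g_{r+1}\|^2\le\|g_r\|^2-\tfrac12\langle Qg_r,g_r\rangle.$$

In a completed round, $\langle Qg_r,g_r\rangle^{1/2}\ge(2^{-1/2}-\frac18)\|g_r\|\ge\frac12\|g_r\|$, and therefore $\|g_{r+1}\|^2\le\frac78\|g_r\|^2$. A round cut short at $T$ does not increase the norm. Applying Cauchy–Schwarz within each round and summing the geometric series gives, on every sample path,

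$$\sum_t|\omega_t|\le A,\qquad\sum_t|\omega_te(Z_t)|\le A\|e\|_*. \tag{7}$$

Given the past, a particular cell is missed throughout the next $\lceil2N/\varepsilon\rceil$ periods with probability less than $1/4$. Apply Markov's inequality to the share of $\|g_r\|^2$ in the missed cells. The round in progress ends within that span with conditional probability at least $1/2$. Thus the final residual $g_{\rm end}=g_0-\sum_t\omega_t\mathsf K_{Z_t}$ satisfies

$$E\|g_{\rm end}\|^2\le(15/16)^{\lfloor T/\lceil2N/\varepsilon\rceil\rfloor}.$$

Finally,

$$\langle h,g_0\rangle=\sum_t\bar\omega_th(Z_t)-\sum_t\bar\omega_te(Z_t)+\langle h,g_{\rm end}\rangle.$$

By adaptedness and (7), the expectation of the first sum has modulus at most $A\delta$. The other two terms have expected moduli at most $AE\|e\|_*$ and $A\bar h\exp(-cT/D)$. Taking the supremum over $g_0$ bounds the projection of $Eh$ onto $\mathcal T_D$. The remainder has norm at most $E\|e\|$. $\square$

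### Proof of Proposition 3(b)

Let $\theta\in\Theta_T$ and fix a rationalization. Since $\Theta$ is compact, $T$ may be assumed large.

For small $c_1\in(0,1)$, the function $\Lambda(a+x)$ is holomorphic and bounded on $\{|\operatorname{Im}x|\le c_1(1+|\operatorname{Re}x|)\}$, uniformly over $\Theta$. Indeed, at each such point either $|\operatorname{Re}(a+x)|\ge1$ or $|\operatorname{Im}x|\le\pi/2$. Put $u=u(s)=1/\max(1,|s|)$. By (5), $\psi$ extends holomorphically in $z$, with

$$|\psi(z,\gamma,s)|\le A|z|\quad\text{for }|\operatorname{Im}z|\le c_1(u+|\operatorname{Re}z|). \tag{8}$$

When $s=-\infty$, so that $u=0$, the extension is $z$ on the left cone and $0$ on the right cone.

*Step 1: the parameter $\beta$.* Restriction V holds for the uniform distribution on $\mathcal K\times[b/2,b]$, with $\varepsilon/4$ in place of $\varepsilon$. By (8), polynomials in $z$ of degree $n$ approximate $\psi$ on $[b/2,b]$ within $Ae^{-cn}$, uniformly in $s$.

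Apply Proposition 1 to the span of these polynomials and $k$, with $n$ a small multiple of $\sqrt T$. It shows that $|f_0|\le Ae^{-c\sqrt T}$ on half of this rectangle. Since $f_0$ is $(\beta-\beta_0)k$ plus a function of $z$, the argument used for Corollary 1(b) gives

$$|\beta-\beta_0|\le Ae^{-c\sqrt T}. \tag{9}$$

For the remaining steps, define on all of $\mathbb R$

$$F(z)=\beta\psi(z,\gamma,\tilde S)-\beta_0\psi(z,\gamma_0,S)+\bar C,\qquad F_0=EF.$$

By (2), $|E[F(Z_t)\mid\mathcal F_t]|\le B|\beta-\beta_0|$.

*Step 2: a test function.* Write $\pi-\mathrm ia=Re^{-\mathrm i\vartheta}$, where $|\vartheta|$ is bounded away from $\pi/2$ over $\Theta$. For $\ell\in(0,1)$ and an integer $n\ge3$, let

$$w(z)=(1-\mathrm ie^{\mathrm i\vartheta}z/\ell)^{-n}.$$

Its only pole has modulus $\ell$ and imaginary part $-\ell\cos\vartheta$. Decrease $c_1$ so that $3c_1\le\cos\vartheta$ throughout $\Theta$. On $\mathcal D=\{|\operatorname{Im}z|\le c_1(\ell+|\operatorname{Re}z|)\}$ there is then the bound $|1-\mathrm ie^{\mathrm i\vartheta}z/\ell|\ge c(1+|z|/\ell)$, with $c$ independent of $\ell$.

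Fix $\ell$ so small that

$$|w(z)|\le e^{-2n}(1+|z|)^{-n} \tag{10}$$

both on $\mathcal D\cap\{|z|\ge b/2\}$ and on the line $\operatorname{Im}z=c_1/\bar s$. From now on constants may depend on $\ell$. On $\mathcal D$, $|w|\le\min(A^n,e^{An|z|})$. On the closed upper half plane, $|w''|\le An^2|w|$.

Set $D=\kappa n$ and $n=\lfloor c_2\sqrt T\rfloor$. The integer $\kappa$ will be chosen large, and then $c_2$ small. Until $\kappa$ is fixed, $A$ and $c$ do not depend on it. Define

$$G=E\big[1(\tilde S<-1)\exp\{-nRu(\tilde S)/\ell\}\big].$$

The next two steps show that $G$ is exponentially small.

*Step 3: an upper bound for $\int w''F_0$.* For $j=0,1$ let

$$h_j(z)=z^j(1-z^2/b^2)w(z)F(z).$$

Consider the contribution of a term $\psi(\cdot,\gamma,s)$ to the $l$th Fourier coefficient of $h_j$, where $|l|>D$. Move the contour from $I$ to $z=x\mp\mathrm ic_1(\ell u+|x|)$, $|x|\le b$, joined to $\pm b$ by vertical segments. Choose the sign for which $e^{-\mathrm i\pi lz/b}$ decays. The region swept out lies in $\mathcal D$ and in the region of (8).

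For large $\kappa$, the slanted part contributes at most

$$A\int_{-b}^b(u+|x|)^{1+j}e^{(An-c|l|)(u+|x|)}dx\le A|l|^{-2-j}e^{-c|l|u}.$$

On the vertical segments $|1-z^2/b^2|\le A|\operatorname{Im}z|$, so by (10) they contribute at most $Ae^{-2n}l^{-2}$.

The bounded constant $\bar C$ obeys the same estimates with $u=1$. So does the term in $\gamma_0$, with $u=u(S)\ge1/\bar s$ by H(i). For large $\kappa$, therefore, the $l$th coefficient of $h_j$ has modulus at most

$$A|l|^{-2-j}\,1(\tilde S<-1)\,e^{-nRu(\tilde S)/\ell}+Ae^{-2n}l^{-2}.$$

By Parseval's identity, the approximation term in Lemma 2 is at most $A(D^{-3/2-j}G+e^{-2n})$. The other two terms total at most $A^n(|\beta-\beta_0|+e^{-cT/D})$. By (9) this is at most $Ae^{-2n}$ when $c_2$ is small enough, given $\kappa$. Thus

$$\|Eh_j\|\le A(D^{-3/2-j}G+e^{-2n}). \tag{11}$$

Since $h_1=zh_0$, Cauchy–Schwarz on $\{|z|\le1/D\}$ and on its complement gives

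$$\int_I|Eh_0|\le A(D^{-1/2}\|Eh_0\|+D^{1/2}\|Eh_1\|)\le A(D^{-2}G+D^{1/2}e^{-2n}).$$

This controls $\int|wF_0|$ over $|z|\le b/2$. On the rest of the line use (10) and $|F_0|\le A(1+|z|)$. As $|w''|\le An^2|w|$,

$$\Big|\int_{\mathbb R}w''F_0\Big|\le A(\kappa^{-2}G+n^2D^{1/2}e^{-2n}). \tag{12}$$

*Step 4: a lower bound for the same integral.* Constants contribute nothing to it. For $|s|\le\bar s$, moving the contour to $\operatorname{Im}z=c_1/\bar s$ and using (8) and (10) gives $|\int w''\psi|\le An^2e^{-2n}$, for either $\gamma$ or $\gamma_0$. This covers the term in $S$, and the term in $\tilde S$ on $\{\tilde S\ge-1\}$.

Now let $s<-1$ and let $W$ be standard logistic. By (5), $-\psi''(\cdot,\gamma,s)$ is the distribution of $u(a+W)$. This includes the case $s=-\infty$, where it is a point mass at zero. Integration by parts gives

$$-\int_{\mathbb R}w''\psi=E\,w(u(a+W)).$$

Let $\chi(\zeta)=\zeta/(1-e^{-\zeta})$, with $\chi(0)=1$. The gamma integral and the logistic characteristic function give, for real $z$ and $\xi$,

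$$w(z)=\frac{(\ell e^{-\mathrm i\vartheta})^n}{(n-1)!}\int_0^\infty\xi^{n-1}e^{-\xi\ell e^{-\mathrm i\vartheta}}e^{\mathrm i\xi z}\,d\xi,\qquad Ee^{\mathrm i\xi u(a+W)}=e^{-\xi uRe^{-\mathrm i\vartheta}}\chi(2\pi u\xi).$$

Combine these and rotate the path of integration to $\xi=ye^{\mathrm i\vartheta}$. In the intervening sector $\chi$ is holomorphic with at most linear growth, and the exponential factor decays. Hence

$$E\,w(u(a+W))=\frac{\ell^n}{(n-1)!}\int_0^\infty y^{n-1}e^{-y(\ell+Ru)}\chi(2\pi uye^{\mathrm i\vartheta})\,dy.$$

Because $\operatorname{Re}\{1/(1-x)\}>1/2$ for $|x|<1$, the quantity $\operatorname{Re}\{e^{-\mathrm i\vartheta}\chi(re^{\mathrm i\vartheta})\}$ exceeds $r/2$ for $r>0$. At $r=0$ it equals $\cos\vartheta$. By continuity it is bounded below by a positive constant, uniformly over $r\ge0$ and $\Theta$. Therefore

$$-\operatorname{Re}\Big\{e^{-\mathrm i\vartheta}\int_{\mathbb R}w''\psi\Big\}\ge c(1+Ru/\ell)^{-n}\ge ce^{-nRu/\ell}.$$

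Averaging over $\tilde S$ and using (12),

$$cG\le A(\kappa^{-2}G+n^2D^{1/2}e^{-2n}).$$

Fix $\kappa$ large enough that the first term on the right is at most half of the left side. Together with (11), this gives

$$G\le Ae^{-n},\qquad\|Eh_0\|\le Ae^{-n}. \tag{13}$$

*Step 5: the parameter $\gamma$.* By (13), $\mathbb P(\tilde S<-2R/\ell)\le e^{n/2}G\le Ae^{-n/2}$. By (5), $|\psi-\gamma z|\le|sz^2|$ for finite $s$, and $|\psi-\gamma z|\le|z|$ for all $s$. Hence

$$|F_0(z)-F_0(0)-(\beta\gamma-\beta_0\gamma_0)z|\le A(z^2+e^{-n/2}|z|).$$

Let $\zeta=e^{-n/4}$. For large $n$, $|(1-z^2/b^2)w(z)|\ge c$ on $[0,\zeta]$. So (13) bounds the $L^2[0,\zeta]$ norm of $F_0$ by $Ae^{-n}$. An affine function with slope $\lambda$ has $L^2[0,\zeta]$ norm at least $|\lambda|\zeta^{3/2}/\sqrt{12}$. It follows that

$$|\beta\gamma-\beta_0\gamma_0|\le A(e^{-n}\zeta^{-3/2}+\zeta+e^{-n/2})\le Ae^{-n/4}.$$

Since $n=\lfloor c_2\sqrt T\rfloor$ and $\beta$ is bounded away from zero, this and (9) prove the result. $\square$

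### Proof of Proposition 4

(a) If both structures satisfy CMS, then $E[f(X_1)-f(X_2)\mid X_1,X_2]=0$. The distribution of $(X_1,X_2)$ dominates $\varepsilon^2\mu\otimes\mu$. Since $\psi$ is 1-Lipschitz in $z$,

$$|\beta-\beta_0|\,|k_1-k_2|\le(\beta+\beta_0)|Z_1-Z_2|\quad\text{almost surely}.$$

This forces $\beta=\beta_0$.

Let $a_0=\Lambda^{-1}(\gamma_0)$ and $0<\delta<b$. On $[0,\delta]$ the slope of $\psi(\cdot,\gamma,\tilde S)$ is at most $\Lambda(a+\delta)$, while that of $\psi(\cdot,\gamma_0,S)$ is at least $\Lambda(a_0-\bar s\delta)$. The event $0<Z_2<Z_1<\delta$ has positive probability, so $a_0-\bar s\delta\le a+\delta$. The same argument on $[-\delta,0]$ gives $a-\delta\le a_0+\bar s\delta$. Letting $\delta\to0$ gives $\gamma=\gamma_0$.

(b) Let $V(s)=\operatorname{Cov}(L_t,\ k_t+\psi(Z_t,\frac12,s))$. By symmetry in the two inputs, the covariance with $K_t$ is also $V(s)$. There is $V(0)>0$, and

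$$V'(0)=\tfrac18\operatorname{Cov}(L_t,Z_t^2)=\tfrac18\operatorname{Cov}\big(\cosh\log L_t,\ (\log L_t)^2\big)>0.$$

For $s$ near zero take $\tilde S=s$, $\gamma=1/2$ and $\beta=V(0)/V(s)$. Choose the constant $\tilde C$ so that $E\tilde U_t=0$. Then $\tilde U_t$ is uncorrelated with current inputs by construction, and with inputs at all other dates by independence. So MS and MW hold for every $T$. As $s$ varies, $\beta$ covers an interval around 1. $\square$
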